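\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{On the number of skip connections\\ that rule out bad local valleys}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen, Mukkamala and Hein showed that the cross-entropy loss of a deep network on $N$ samples has no bad local valley once $N$ hidden neurons are connected to the output. We prove that with $m$ classes the exact number for their architectures is $N-m+2$, under weaker assumptions, and we settle their conjecture on softplus networks. If the connected neurons are sigmoid or softplus units which differ only in their biases, the number falls to $2N/m$ for balanced classes, which is again exact. Such a group with one more unit, added to an arbitrary model, yields a non-increasing path towards zero loss from every point, and two groups make all sublevel sets connected.
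\end{abstract}

\section{Introduction}
A local search method can only be expected to fit the training data if the loss does not enclose it in a region of high values. Such regions are called bad local valleys, and over-parameterization is known to remove them. For standard activation functions and arbitrary distinct inputs, the guarantees known to us all ask for about one neuron per training sample. These neurons either form one wide layer \citep{Venturi,Nguyen19,Nguyen21}, or they are spread over the network and connected directly to the output \citep{NMH}. The number $N$ of samples enters for the same reason in each case: the proof produces a feature matrix of rank $N$, from which any output can be reached.

Classification needs less than this, since the correct logit only has to exceed the others. We ask how many neurons are needed once this is taken into account.

\paragraph{Our contributions.}
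We work with the architectures and the loss of \citet{NMH}. Let there be $m$ classes, of sizes $n_1\ge n_2\ge\dots\ge n_m$.
\begin{itemize}
\item In every such architecture, $N-m+2$ skip connections rule out bad local valleys (Theorem~\ref{th:main}). Our assumptions on activations and data are weaker than theirs, and the proof confirms their conjecture about softplus. With one connection fewer, suboptimal valleys exist for an open set of balanced training sets (Theorem~\ref{th:sharp}).
\item If the connected units are sigmoid or softplus units with common inputs and weights, then $\min\{2n_1,2n_2+1\}$ of them suffice (Theorem~\ref{th:main}). For balanced classes this means $2N/m$ neurons in place of $N$, and $2N$ output weights in place of $mN$. The bound is exact for all class sizes (Theorem~\ref{th:sharp}).
\item Adding $2n_2+1$ such units to any continuous model, for instance a ReLU network with max-pooling, gives a non-increasing path towards zero loss from every starting point. Two groups make every sublevel set connected (Theorem~\ref{th:branch}). For balanced classes the latter takes $4N/m$ neurons, whereas \citet{Nguyen21} uses a layer of width $N+1$.
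\end{itemize}
For two classes of equal size both of our thresholds equal $N$. In that case our lower bounds show that the count of \citet{NMH} was already optimal.

\section{Description of network architecture}\label{sec:net}
A network is a directed graph whose units are arranged in layers, with $d$ input units at the bottom. Each arc leads to a strictly higher layer and may jump over several layers. An input unit $k$ returns the $k$-th coordinate $f_k(x)$ of $x\in\RR^d$. A hidden unit $j$ has at least one incoming arc and computes
\[
f_j(x)=\sigma_j\big(g_j(x)+b_j\big),\qquad g_j(x)=\sum_{k\to j}u_{k\to j}f_k(x),
\]
where $\sigma_j$ is continuous. Units of one layer with equal in-degree may share their weight vector $u_j=(u_{k\to j})_k$. As in \citet{NMH}, each unit has its own bias. The hidden weights and biases form a vector $U$ in a Euclidean space, in which shared weights are counted once. The \emph{ancestors} of $j$ are the units with a directed path to $j$, and the input units among them form its \emph{receptive field}.

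Some hidden units $p_1,\dots,p_M$, from arbitrary layers, are connected to all $m$ outputs through a matrix $V\in\RR^{M\times m}$. We call them \emph{skip units}. On training data $(x_i,y_i)_{i=1}^N$ the logits are
\[
G=\Psi(U)V,\qquad \Psi(U)_{ij}=f_{p_j}(x_i).
\]
We assume that $m\ge2$ and that class $k$ has $n_k$ samples, with $n_1\ge\dots\ge n_m\ge1$. Put
\[
K_*=\min\{2n_1,\;2n_2+1\},\qquad\text{so that}\qquad K_*\le n_1+n_2\le N-m+2\le N .
\]
The \emph{margins} of a matrix $G\in\RR^{N\times m}$ are the numbers $G_{iy_i}-G_{il}$ for $i\in[N]$ and $l\ne y_i$. Zero training error means that all margins are positive. The cross-entropy loss is $\Phi(U,V)=\varphi(\Psi(U)V)$, where
\[
\varphi(G)=\frac1N\sum_{i=1}^N\log\Big(1+\sum_{l\ne y_i}e^{-(G_{iy_i}-G_{il})}\Big).
\]
We call $\Psi$ \emph{separating} if all margins of $\Psi W$ are positive for some $W$. It is enough for this that a subset of the columns of $\Psi$ is separating. This property will replace full rank.

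\begin{lemma}\label{lem:ray}
If all margins of $\Psi W$ are positive, then for every $G$ the function $s\mapsto\varphi(G+s\Psi W)$ is strictly decreasing and tends to $0$ as $s\to\infty$.
\end{lemma}
\begin{proof}
Each margin is an affine function of $s$ with positive slope.
\end{proof}

\section{Main result}
An \emph{exponential polynomial} is a function $\sigma$ with $p(\frac{d}{dt})\sigma=0$ for some non-zero polynomial $p$. The sigmoid is $1/(1+e^{-t})$, and softplus is $\gamma^{-1}\log(1+e^{\gamma t})$ with $\gamma>0$.

\begin{definition}\label{def:adm}
A skip unit is \emph{admissible} if
\begin{enumerate}
\item its activation is real analytic and is not an exponential polynomial;
\item none of its hidden ancestors has an activation which is constant on an open interval;
\item the restrictions of $x_1,\dots,x_N$ to its receptive field are pairwise distinct.
\end{enumerate}
A \emph{fan} is a set of admissible skip units which have the same incoming units and shared weights, hence the same function $g_j$, and the same activation, which is sigmoid or softplus.
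\end{definition}

\begin{assumption}\label{ass}
At least one of the following holds.
\begin{itemize}
\item[(A)] There are at least $N-m+2$ admissible skip units.
\item[(B)] There is a fan, in any layer, with at least $K_*$ units.
\end{itemize}
\end{assumption}

An analytic $\sigma$ satisfies the first condition of Definition~\ref{def:adm} whenever one of its derivatives $h$ is integrable and not identically zero. Indeed, $p(\frac{d}{dt})h=0$ would give $p(\mathrm{i}\xi)\hat h(\xi)=0$ for the continuous Fourier transform $\hat h$, and so $h=0$. This covers all bounded strictly increasing analytic functions ($h=\sigma'$), as well as softplus, GELU and SiLU ($h=\sigma''$). The second condition allows leaky ReLU and ELU below the skip units. The third concerns whole receptive fields, so individual first-layer patches may coincide.

Assumption 3.1 of \citet{NMH} requires strictly increasing analytic activations everywhere, distinct first-layer patches, and $N$ skip units with bounded or softplus activation. These $N$ units are admissible. Their assumption is therefore a special case of (A).

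Our key lemma is the following.

\begin{lemma}\label{lem:key}
Each of the following holds for all $U$ in an open dense set. If all activations are real analytic, each holds for Lebesgue almost all $U$.
\begin{enumerate}
\item Every square submatrix of $\Psi(U)$ whose columns belong to admissible units is invertible.
\item Under Assumption~\ref{ass}, the matrix $\Psi(U)$ is separating.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof sketch]
The complete proof is in Appendix~\ref{app:key}. For the first part we expand a minor along its highest unit and vary the bias of that unit, which affects no other column of the minor. A Wronskian shows that the resulting function of the bias is not zero.

For (A), a failure of separation has a dual certificate, which defines a directed graph on the classes. A maximum principle on this graph produces more linear relations among the rows of $\Psi$ than the first part permits.

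For (B), order the samples by the common value $g_j(x_i)$. Membership in class $k$ changes at most $2n_k$ times along this order. On the other hand, any $K$ distinct translates of sigmoid or softplus realize every sign pattern with fewer than $K$ changes.
\end{proof}

\citet{NMH} proved that $\Psi(U)$ has rank $N$ almost everywhere. For softplus they needed each skip unit to have a backward path which avoids the other skip units and their shared weights, and they conjectured that this condition can be dropped. The first part of Lemma~\ref{lem:key} proves the conjecture. Exponential polynomials have to be excluded from that part, because all translates of such a function lie in one finite-dimensional space.

We keep their notion of a valley.

\begin{definition}
A \emph{local valley} is a connected component of a sublevel set $L_\alpha=\{\Phi<\alpha\}$. It is \emph{bad} if the infimum of $\Phi$ over it is positive.
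\end{definition}

The loss does not change under $V\mapsto V+v\one^T$ with $v\in\RR^M$, so no local minimum is strict in the full parameter space. We therefore consider strict minima on the subspace $S=\{(U,V):V\one=0\}$.

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item There is an open dense set $\cU$ such that for each $U\in\cU$ there is a $W$ for which $\Phi(U,V+sW)$ decreases strictly to $0$ as $s\to\infty$, whatever $V$ is. In particular, uncountably many parameters have zero training error.
\item No local valley of $\Phi$ is bad.
\item The restriction of $\Phi$ to $S$ has no strict local minimum.
\item If some skip unit has an activation without zeros, then $\Phi$ has no local maximum.
\end{enumerate}
\end{theorem}
The condition in the last statement holds under (B) and under the assumption of \citet{NMH}. Thus Theorem~\ref{th:main} contains their main theorem.

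\begin{proof}
1. Let $\cU$ be the set from the second part of Lemma~\ref{lem:key} and apply Lemma~\ref{lem:ray}. For large $s$ all margins are positive.

2. A local valley is a component of an open subset of a Euclidean space, so it is open and contains a point with $U\in\cU$. The ray from statement 1 which starts at this point stays in the sublevel set, and hence in the valley. The loss tends to $0$ along it.

3. Suppose that a point of $S$ with loss $\ell$ is the unique minimizer on a closed ball of $S$ centered at it. Then $\ell>0$, and the minimum $\alpha$ of $\Phi$ on the boundary sphere exceeds $\ell$. The component $E$ of $L_\alpha\cap S$ containing the point does not meet the sphere, so $\Phi\ge\ell$ on $E$. Now $L_\alpha$ is the product of $L_\alpha\cap S$ with the space of directions $v\one^T$. The product of $E$ with that space is thus a local valley with infimum $\ell$, contrary to statement 2.

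4. Let $p_j$ be such a unit, and let $P_i\in(0,1)$ be the softmax probability of class $1$ at $x_i$. At every point,
$\partial^2\Phi/\partial V_{j1}^2=\frac1N\sum_iP_i(1-P_i)\Psi_{ij}^2>0$.
\end{proof}

The proof of statement 2 does not use convexity. It applies to every continuous non-negative loss which is a non-increasing function of the margins and tends to $0$ as they all tend to infinity. Examples are the multi-class hinge loss and the focal loss.

Like the proof of \citet{NMH}, the argument above gives a descending path only from a dense set of points. When the fan is a separate branch, we obtain one from every point, and the rest of the model can be arbitrary.

\begin{theorem}\label{th:branch}
Let $x_1,\dots,x_N$ be distinct and let $\sigma$ be sigmoid or softplus. Let $G^0(\vartheta)\in\RR^{N\times m}$ be any continuous function of a Euclidean parameter $\vartheta$. Consider $\Phi=\varphi(G)$ as a function of $(\vartheta,w,b,C)$, where
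\begin{equation}\label{eq:branch}
G_{ik}=G^0_{ik}(\vartheta)+\sum_{j=1}^K\sigma\big(\inner{w,x_i}+b_j\big)\,C_{jk}.
\end{equation}
\begin{enumerate}
\item If $K\ge K_*$, then no local valley is bad.
\item If $K\ge2n_2+1$, then every point is the start of a continuous path along which $\Phi$ is non-increasing and tends to $0$.
\item If two such sums with separate parameters are added to $G^0$, each with at least $K_*$ terms, then $L_\alpha$ is path-connected for every $\alpha>0$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:branch}. Note that $2n_2+1\le K_*+1$.

\section{Sharpness of the bounds}
Table~\ref{tab} evaluates the bounds for common datasets. Condition (A) saves only a few units, while condition (B) saves a factor of about $m/2$.

\begin{table}[ht]
\centering
\begin{tabular}{lrrrr}
\toprule
Dataset & $m$ & \citet{NMH} & Condition (A) & Condition (B)\\
\midrule
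CIFAR10 & 10 & 50,000 & 49,992 & 10,000\\
CIFAR100 & 100 & 50,000 & 49,902 & 1,000\\
ImageNet & 1,000 & 1,281,167 & 1,280,169 & 2,600\\
\bottomrule
\end{tabular}
\caption{Sufficient numbers of skip units, computed from the class sizes and assuming distinct inputs. ImageNet has at most 1,300 training images per class.}
\label{tab}
\end{table}

Neither bound can be lowered, so the gap between them is a real effect of the architecture.

\begin{theorem}\label{th:sharp}
Let $\sigma$ be sigmoid or softplus.
\begin{enumerate}
\item Let all $m\ge2$ classes have size $n\ge6$, and let $1\le M\le N-m+1$. Consider the network with $d=M$ and $\Psi_{ij}=\sigma(w_jx_{ij}+b_j)$, where the weights $w_j$ are either independent or all shared. There is a non-empty open set of inputs $(x_1,\dots,x_N)$ for which all $M$ skip units are admissible and there is a local valley $E$ with
\[
\inf_E\Phi>\big(1-\tfrac1N\big)\log m\ge\inf\Phi .
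\]
\item For arbitrary class sizes, any $d$ and any $K<K_*$, there are distinct inputs for which the model \eqref{eq:branch} with $G^0=0$ satisfies $\Phi\ge(\log2)/N$ everywhere. Thus all its local valleys are bad.
\item For $G^0=0$, distinct inputs and any $K\ge K_*$, the model \eqref{eq:branch} has a disconnected sublevel set.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:sharp}.

\paragraph{Discussion of results.}
By the first statement, $N-m+2$ is the exact threshold for the architectures of Section~\ref{sec:net} on balanced data with at least six samples per class. The valley that appears below this threshold is strictly worse than other parts of the same landscape. By the second statement, a fan loses its bad valleys at exactly the size at which it can classify every training set with the given class sizes. The third statement shows that connected sublevel sets do require a second fan.

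\section{Related work}
The closest work is \citet{NMH}. We take from it the architectures, the definition of a bad valley, and the plan of finding a generic point in the valley and then moving only the output weights. \citet{Venturi} exclude spurious valleys for one hidden layer of width $N$, and for smaller widths when the activation has low intrinsic dimension, as polynomials can have. \citet{Nguyen19} treats deep networks with a layer of width $N$, and \citet{Nguyen21} obtains connected sublevel sets at width $N+1$. \citet{LDS} exclude compact suboptimal basins for all continuous activations when the last hidden layer has width $N$, and they construct such basins for narrower networks with the square loss. The positive results in these papers cover general convex losses, while our smaller thresholds are specific to classification. \citet{Liang} remove bad local minima in binary classification with one regularized exponential neuron, which changes the objective. \citet{Zimmermann} remove spurious minima of a teacher--student population loss with a linear skip connection.

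Several of our ingredients are known. Applying several biases to one weighted sum was proposed as a network layer by \citet{MBA}. The zero count in Lemma~\ref{lem:cheb} is a classical type of argument for Chebyshev systems \citep{KS}. Realizing sign patterns with few changes in low dimension goes back to \citet{AFR}, and \citet{Grivas} use it to design output layers which can express all sparse label sets. Letting one part of a network carry the fit while another part moves, as we do for connectivity, appears in \citet{Nguyen19} and \citet{Kuditipudi}. Finally, networks with far fewer than $N$ neurons can memorize $N$ samples \citep{Baum,Yun}. Those constructions provide a solution but do not exclude bad valleys.

\section{Conclusion}
For the cross-entropy loss, the number of skip connections that rules out bad local valleys is $N-m+2$ in general, and $\min\{2n_1,2n_2+1\}$ for a fan. Both thresholds come from asking for positive margins in place of full rank. The results are geometric: the weights along our paths can be very large, and we make no claim about the speed of SGD or about generalization. We also leave open the exact threshold for particular architectures, such as fully connected layers without weight sharing.

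\begin{thebibliography}{99}\small
\bibitem[Alon et al.(1985)]{AFR} N. Alon, P. Frankl and V. R\"odl. Geometrical realization of set systems and probabilistic communication complexity. \emph{FOCS}, 1985.
\bibitem[Baum(1988)]{Baum} E. Baum. On the capabilities of multilayer perceptrons. \emph{Journal of Complexity} 4, 1988.
\bibitem[Bostan and Dumas(2010)]{BD} A. Bostan and P. Dumas. Wronskians and linear independence. \emph{American Mathematical Monthly} 117, 2010.
\bibitem[de Boor(2005)]{deBoor} C. de Boor. Divided differences. \emph{Surveys in Approximation Theory} 1, 2005.
\bibitem[Grivas et al.(2024)]{Grivas} A. Grivas, A. Vergari and A. Lopez. Taming the sigmoid bottleneck: provably argmaxable sparse multi-label classification. \emph{AAAI}, 2024.
\bibitem[Karlin and Studden(1966)]{KS} S. Karlin and W. Studden. \emph{Tchebycheff Systems}. Interscience, 1966.
\bibitem[Kuditipudi et al.(2019)]{Kuditipudi} R. Kuditipudi, X. Wang, H. Lee, Y. Zhang, Z. Li, W. Hu, S. Arora and R. Ge. Explaining landscape connectivity of low-cost solutions for multilayer nets. \emph{NeurIPS}, 2019.
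\bibitem[Li et al.(2018)]{LDS} D. Li, T. Ding and R. Sun. On the benefit of width for neural networks: disappearance of basins. arXiv:1812.11039, 2018.
\bibitem[Li et al.(2016)]{MBA} H. Li, W. Ouyang and X. Wang. Multi-bias non-linear activation in deep neural networks. \emph{ICML}, 2016.
\bibitem[Liang et al.(2018)]{Liang} S. Liang, R. Sun, J. Lee and R. Srikant. Adding one neuron can eliminate all bad local minima. \emph{NeurIPS}, 2018.
\bibitem[Mangasarian(1969)]{Mang} O. Mangasarian. \emph{Nonlinear Programming}. McGraw-Hill, 1969.
\bibitem[Mityagin(2015)]{Mityagin} B. Mityagin. The zero set of a real analytic function. arXiv:1512.07276, 2015.
\bibitem[Nguyen(2019)]{Nguyen19} Q. Nguyen. On connected sublevel sets in deep learning. \emph{ICML}, 2019.
\bibitem[Nguyen(2021)]{Nguyen21} Q. Nguyen. A note on connectivity of sublevel sets in deep learning. arXiv:2101.08576, 2021.
\bibitem[Nguyen et al.(2019)]{NMH} Q. Nguyen, M. C. Mukkamala and M. Hein. On the loss landscape of a class of deep neural networks with no bad local valleys. \emph{ICLR}, 2019. arXiv:1809.10749.
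\bibitem[Venturi et al.(2019)]{Venturi} L. Venturi, A. Bandeira and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{JMLR} 20, 2019.
\bibitem[Yun et al.(2019)]{Yun} C. Yun, S. Sra and A. Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. \emph{NeurIPS}, 2019.
\bibitem[Zimmermann et al.(2026)]{Zimmermann} J. P. Zimmermann, M. Grillo, A. Balakin and G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.
\end{thebibliography}

\appendix
\section{Mathematical tools}
We use four standard facts.

\begin{lemma}[\citealp{Mityagin}]\label{lem:null}
A real analytic function on $\RR^q$ either vanishes identically or is non-zero almost everywhere.
\end{lemma}

\begin{lemma}[see \citealp{BD}]\label{lem:wronski}
Real analytic functions on an interval are linearly independent if and only if their Wronskian is not identically zero.
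\end{lemma}

\begin{lemma}[Gordan's alternative; see \citealp{Mang}]\label{lem:gordan}
Let $a_1,\dots,a_q$ be vectors in a Euclidean space. If no $W$ satisfies $\inner{a_r,W}>0$ for all $r$, then $\sum_r\lambda_ra_r=0$ for some non-zero $\lambda\ge0$.
\end{lemma}

\begin{lemma}[see \citealp{deBoor}]\label{lem:dd}
Let $f$ be real analytic on an open set $\Omega\subseteq\RR$. The divided difference $f[\tau_1,\dots,\tau_q]$, with repeated nodes allowed, is real analytic on $\Omega^q$. It equals $f^{(q-1)}(\tau)/(q-1)!$ when all nodes equal $\tau$. For $z\in\Omega$, Newton's formula holds:
\[
f(z)=\sum_{l=1}^qf[\tau_1,\dots,\tau_l]\prod_{r<l}(z-\tau_r)+f[\tau_1,\dots,\tau_q,z]\prod_{r\le q}(z-\tau_r).
\]
\end{lemma}
Here $\Omega$ need not be connected. Analyticity follows from the formula $f[\tau_1,\dots,\tau_q]=\frac1{2\pi\mathrm i}\oint f(\zeta)\prod_r(\zeta-\tau_r)^{-1}d\zeta$, taken over small circles around the nodes.

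\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
Weights are shared only within a layer. We repeatedly use the consequence that changing $u_j$ does not affect any layer below $j$.

\subsection{All minors are generically non-zero}

\begin{lemma}\label{lem:distinct}
Let $j$ be a hidden unit which satisfies condition 2 of Definition~\ref{def:adm}, and let $x,x'$ differ on its receptive field. Then $\{U:g_j(x)\ne g_j(x')\}$ is open and dense.
\end{lemma}
\begin{proof}
The set is open by continuity. We prove density by induction on the layer of $j$. Let $O$ be a non-empty open set of parameters. Choose $k\to j$ such that $x,x'$ differ on the receptive field of $k$, where an input unit counts as its own receptive field.

We claim that $f_k(x)\ne f_k(x')$ at some point of $O$. This is clear if $k$ is an input unit. Otherwise, by induction, $O$ contains a point at which $z=g_k(x)$ and $z'=g_k(x')$ differ. Replace $(u_k,b_k)$ by $(au_k,b)$ with $(a,b)$ near $(1,b_k)$. The map $(a,b)\mapsto(az+b,az'+b)$ is a linear bijection. Within $O$ we can therefore move the first of these arguments through an interval while the second stays fixed. The claim follows because $\sigma_k$ is not constant on that interval.

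At such a point, $g_j(x)-g_j(x')$ is a non-zero linear form in $u_j$. An arbitrarily small change of $u_j$ makes its value non-zero.
\end{proof}

\begin{lemma}\label{lem:translates}
Let $\sigma$ be real analytic and not an exponential polynomial, and let $z_1,\dots,z_q$ be distinct. For all $a\in\RR$ outside a discrete set, the functions $b\mapsto\sigma(az_i+b)$, $i\in[q]$, are linearly independent on every open interval.
\end{lemma}
\begin{proof}
Put $\tau_i=az_i+b$. The Wronskian of these functions is $\Delta(a,b)=\det\big(\sigma^{(l-1)}(\tau_i)\big)_{i,l\in[q]}$. Newton's formula expresses the values at the nodes as a triangular transformation of the divided differences, so
\[
\Delta(a,b)=a^{q(q-1)/2}\prod_{r<i}(z_i-z_r)\cdot\det\big(\sigma^{(l-1)}[\tau_1,\dots,\tau_i]\big)_{i,l\in[q]}.
\]
At $a=0$ the last determinant equals $\det\big(\sigma^{(l+i-2)}(b)/(i-1)!\big)$, which is a non-zero multiple of the Wronskian of $\sigma,\sigma',\dots,\sigma^{(q-1)}$. These derivatives are linearly independent because $\sigma$ is not an exponential polynomial. By Lemma~\ref{lem:wronski}, their Wronskian is non-zero at some $b_0$.

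Hence the analytic function $a\mapsto\Delta(a,b_0)$ is not identically zero, and its zeros are discrete. For any other $a$, the $q$ functions are independent on $\RR$. By analyticity they are independent on every open interval.
\end{proof}

\begin{proof}[Proof of the first part of Lemma~\ref{lem:key}]
We show by induction on $q$ that each $q\times q$ minor with admissible columns is non-zero on a dense set. This set is then also open. The empty minor equals $1$.

Consider a minor with row set $I$, and among its units choose one, say $j$, in the highest layer. Expansion along this column gives
\begin{equation}\label{eq:expand}
\sum_{i\in I}c_i(U)\,\sigma_j\big(g_j(x_i)+b_j\big).
\end{equation}
The unit $j$ is not an ancestor of any other unit of the minor, so the cofactors $c_i(U)$ do not depend on $b_j$.

Let $O$ be a non-empty open set. By induction and Lemma~\ref{lem:distinct}, it has a non-empty open subset $O'$ on which all $c_i(U)$ are non-zero and the $g_j(x_i)$ are pairwise distinct. Take a point of $O'$ and multiply $u_j$ by a factor $a$ outside the discrete set of Lemma~\ref{lem:translates}, so close to $1$ that we stay in $O'$. If $u_j$ is shared, this may change the cofactors, but they remain non-zero. Now \eqref{eq:expand}, as a function of $b_j$, does not vanish identically on any open interval. A small change of $b_j$ gives a point of $O$ at which the minor is non-zero.

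There are finitely many minors, so their product is non-zero on an open dense set. If all activations are analytic, Lemma~\ref{lem:null} applies to this product.
\end{proof}

\subsection{Separation under condition (A)}
Under (A), the second part of Lemma~\ref{lem:key} follows from the first part and the next lemma, applied to $N-m+2$ admissible columns.

\begin{lemma}
Let $M=N-m+2$. If every square submatrix of $\Psi\in\RR^{N\times M}$ is invertible, then $\Psi$ is separating.
\end{lemma}
\begin{proof}
Suppose that it is not. The margins of $\Psi W$ are linear forms in $W$. By Lemma~\ref{lem:gordan} there are numbers $\lambda_{il}\ge0$ for $l\ne y_i$, not all zero, such that $\Psi^TR=0$, where $R\in\RR^{N\times m}$ has rows
\[
R_{i:}=\sum_{l\ne y_i}\lambda_{il}\,(e_{y_i}-e_l)^T .
\]
Define a directed graph on the classes with an arc $y_i\to l$ whenever $\lambda_{il}>0$, and delete its isolated vertices. The remaining graph is not empty. Let $A$ be a strongly connected component which no arc enters from outside, and let $I=\{i:y_i\in A\}$.

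For $k\in A$ and $i\notin I$ we have $R_{ik}=-\lambda_{ik}=0$. Thus the columns $R_{:k}$ with $k\in A$ are linear relations among the rows of $\Psi$ indexed by $I$. These rows have rank $\min\{|I|,M\}$. Every class outside $A$ contains a sample, so $|I|\le N-m+|A|$. It follows that
\begin{equation}\label{eq:dim}
\dim\operatorname{span}\{R_{:k}:k\in A\}\le\max\{|I|-M,0\}\le\max\{|A|-2,0\}.
\end{equation}

If $A=\{k\}$, then $k$ has an outgoing arc. Hence $R_{ik}>0$ for some sample $i$ of class $k$, which contradicts \eqref{eq:dim}.

If $|A|\ge2$, fix $k_0\in A$. By \eqref{eq:dim} there is a non-zero $c\in\RR^m$, supported on $A\setminus\{k_0\}$, with $Rc=0$. After a change of sign we may assume that $\mu=\max_kc_k>0$. The equation $Rc=0$ reads
\[
\sum_{l\ne y_i}\lambda_{il}\,(c_{y_i}-c_l)=0\qquad\text{for all }i .
\]
If $c_{y_i}=\mu$, all terms are non-negative and so all vanish. Therefore $c_k=\mu$ and $k\to l$ imply $c_l=\mu$. The maximum is attained in $A$, and every vertex of $A$ has a directed path to $k_0$. This gives $c_{k_0}=\mu>0$, a contradiction.
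\end{proof}

\subsection{Separation under condition (B)}
Let $\sigma$ be sigmoid or softplus and let $b_1,\dots,b_K$ be distinct. Put $\phi_j=\sigma(\cdot+b_j)$ and $\cH=\operatorname{span}\{\phi_1,\dots,\phi_K\}$. For $\tau\in\RR^{K-1}$ we write $P_\tau(z)=\prod_{l<K}(z-\tau_l)$, and we use the auxiliary node $\tau_K=0$.

\begin{lemma}\label{lem:cheb}
\begin{enumerate}
\item If $c\ne0$, then $\sum_jc_j\phi_j$ has at most $K-1$ real zeros, counted with multiplicity.
\item The matrix $D(\tau)=(\phi_j[\tau_1,\dots,\tau_l])_{l,j\in[K]}$ is invertible, and its inverse is analytic in $\tau$.
\item There is $h_\tau\in\cH$, with coefficients analytic in $\tau$, such that $h_\tau(z)=\rho(\tau,z)P_\tau(z)$ for a continuous and positive function $\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. For distinct $\beta_j>0$, the rational function $r(v)=\sum_jc_j/(v+\beta_j)$ has a non-zero numerator of degree at most $K-1$. It thus has at most $K-1$ positive zeros. For the sigmoid, substitute $v=e^z$ and $\beta_j=e^{-b_j}$. Then $\sum_jc_j\phi_j=v\,r(v)$, and the claim follows.

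For softplus, substitute $v=e^{\gamma z}$ and $\beta_j=e^{-\gamma b_j}$. Then $\gamma\sum_jc_j\phi_j=\sum_jc_j\log(1+v/\beta_j)$. This function of $v$ vanishes at $0$ and has derivative $r$. If it had $K$ positive zeros, Rolle's theorem would give $K$ positive zeros of $r$, in both cases with multiplicity.

2. If $D(\tau)c=0$, then by Newton's formula $\sum_jc_j\phi_j$ is the product of $\prod_{l\le K}(z-\tau_l)$ and an analytic function. Part 1 gives $c=0$. The entries of $D$ are analytic by Lemma~\ref{lem:dd}, and hence so are those of $D^{-1}$.

3. Let $h_\tau$ have the coefficient vector $D(\tau)^{-1}e_K$. Newton's formula gives the factorization with $\rho(\tau,z)=h_\tau[\tau_1,\dots,\tau_{K-1},z]$. A zero of $\rho(\tau,\cdot)$ would be a $K$-th zero of $h_\tau$, which is impossible. Since $\rho(\tau,0)=1$, the function $\rho$ is positive.
\end{proof}

\begin{lemma}\label{lem:fan}
If $z_1,\dots,z_N$ are distinct and $K\ge K_*$, then the matrix $(\phi_j(z_i))_{i,j}$ is separating.
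\end{lemma}
\begin{proof}
We need $F_1,\dots,F_m\in\cH$ with $F_{y_i}(z_i)>F_l(z_i)$ for all $l\ne y_i$. On any finite set of real points, a sign pattern with at most $K-1$ changes is realized by some $\pm h_\tau$. To see this, place one node in each gap where the sign changes, and the remaining nodes to the left of all points.

Suppose first that $K\ge2n_2+1$. For $k\ge2$, the pattern which is positive on class $k$ and negative elsewhere has at most $2n_k\le K-1$ changes. Let $F_k$ realize it, and let $F_1=0$. All margins are then positive.

Suppose now that $K\ge2n_1$. List the classes as $k_1,\dots,k_m$ in increasing order of their smallest point. On the samples of the classes $k_r,\dots,k_m$, consider the pattern which is positive exactly on class $k_r$. It starts with a positive sign, so it has at most $2n_{k_r}-1\le K-1$ changes. Let $h^{r}\in\cH$ realize it, and put $F_{k_r}=T^{m-r}h^{r}$. At a sample of class $k_r$, the correct logit is a positive multiple of $T^{m-r}$. The logits of earlier classes are negative there, and those of later classes are $O(T^{m-r-1})$. All margins are positive for large $T$.
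\end{proof}

Let $g$ be the common function $g_j$ of the fan in (B). By Lemma~\ref{lem:distinct}, the product
\[
\prod_{i<i'}\big(g(x_i)-g(x_{i'})\big)\prod_{j<j'}(b_j-b_{j'}),
\]
where $j,j'$ range over the fan, is non-zero on an open dense set. If all activations are analytic, it is non-zero almost everywhere by Lemma~\ref{lem:null}. Wherever it is non-zero, Lemma~\ref{lem:fan} with $z_i=g(x_i)$ shows that $\Psi(U)$ is separating. This completes the proof of Lemma~\ref{lem:key}. \qed

\section{Proof of Theorem~\ref{th:branch}}\label{app:branch}
Call $\omega=(w,b,C)$ \emph{regular} if the numbers $\inner{w,x_i}$ are distinct and the biases are distinct. Regular parameters are dense. For regular $\omega$ and $K\ge K_*$, Lemma~\ref{lem:fan} gives a matrix $W$ such that along $\omega(s)=(w,b,C+sW)$ every margin grows linearly with positive slope. The slopes do not depend on the other parameters of the model.

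\paragraph{Statement 1.}
Every local valley is open, so it contains a point with regular $\omega$. By Lemma~\ref{lem:ray} it contains the ray $\omega(s)$, $s\ge0$, along which the loss tends to $0$.

\paragraph{Statement 2.}
We keep $\vartheta$ fixed. By Lemma~\ref{lem:ray}, it suffices to reach a regular $\omega$ along a path of non-increasing loss.

\emph{Step 1: normalization.}
If $b_j=b_{j'}$ for some $j\ne j'$, transfer row $j$ of $C$ linearly to row $j'$ and then move $b_j$ to an unused value. This does not change $G$. After finitely many such moves the biases are distinct. Put $F_k=\sum_jC_{jk}\phi_j\in\cH$. Subtracting the same function from all $F_k$ changes no margin, so a further path of constant loss achieves $F_1=0$. Denote the current loss by $\ell$.

\emph{Step 2: splitting the ties.}
Choose $\delta\in\RR^d$ such that the $\inner{\delta,x_i}$ are distinct, and put $z_i(t)=\inner{w+t\delta,x_i}$. For small $t_0>0$, these numbers are distinct and have the same order for all $t\in(0,t_0]$. Number the samples in increasing order.

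We claim that, after decreasing $t_0$, for each $k\ge2$ there are functions $F_k^t\in\cH$, with coefficients analytic in $t$ near $0$, such that for $t\in(0,t_0]$
\begin{equation}\label{eq:improve}
F_k^t(z_i(t))-F_k(z_i(0))\quad\text{is positive if $y_i=k$ and negative otherwise.}
\end{equation}
Fix $k\ge2$. Let $s_i=1$ if $y_i=k$ and $s_i=-1$ otherwise. For each $i$ with $s_i\ne s_{i+1}$, take the node $(z_i(t)+z_{i+1}(t))/2$. There are at most $2n_k\le K-1$ such nodes. Complete them to $\tau(t)\in\RR^{K-1}$ by constant nodes which lie to the left of all $z_i(t)$ for $t\in[0,t_0]$. Then $s_NP_{\tau(t)}(z_i(t))$ has sign $s_i$ for $t\in(0,t_0]$.

Let $Z$ be the finite set consisting of the $z_i(0)$, the $\tau_l(0)$ and the auxiliary node $\tau_K=0$. Choose disjoint open intervals around the points of $Z$. Let $Q$ be the function which is constant on each interval and agrees with $F_k$ on $Z$. For small $|t|$, every node and every $z_i(t)$ stays in its interval. In particular $Q(z_i(t))=F_k(z_i(0))$.

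By part 2 of Lemma~\ref{lem:cheb} there is a unique $q_t\in\cH$ with
\[
q_t[\tau_1(t),\dots,\tau_l(t)]=Q[\tau_1(t),\dots,\tau_l(t)],\qquad l\in[K].
\]
Its coefficients are analytic in $t$, by Lemma~\ref{lem:dd}. Newton's formula for $q_t-Q$ gives
\[
q_t(z_i(t))-F_k(z_i(0))=B_i(t)\,P_{\tau(t)}(z_i(t)),
\]
where $B_i(t)=(q_t-Q)[\tau_1(t),\dots,\tau_{K-1}(t),z_i(t)]$ is continuous, and hence bounded, on $[0,t_0]$. Define $F_k^t=q_t+Ts_Nh_{\tau(t)}$. The difference in \eqref{eq:improve} then equals
\[
\Big(T\rho\big(\tau(t),z_i(t)\big)+s_NB_i(t)\Big)\,s_NP_{\tau(t)}(z_i(t)).
\]
Since $\rho$ is continuous and positive, the first factor is positive on $[0,t_0]$ for a large constant $T$. This proves the claim.

\emph{Step 3: the path.}
Put $F_1^t=0$, and let $\psi(t)$ be the loss at $(w+t\delta,F^t)$. By \eqref{eq:improve}, for $t\in(0,t_0]$ every margin is strictly larger than at $(w,F)$, so $\psi(t)<\ell$. By continuity, every margin at $(w,F^0)$ is at least as large as at $(w,F)$. There are two cases.

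If all these margins are unchanged, the segment from $F$ to $F^0$ has constant loss and $\psi(0)=\ell$. The function $\psi$ is analytic near $0$ and satisfies $\psi(t)<\psi(0)$ for small $t>0$. It is therefore strictly decreasing on some interval $[0,t_1]$. We follow the segment and then the curve $(w+t\delta,F^t)$ up to $t_1$.

If some margin is strictly larger, the loss at $(w,F)$ has a negative derivative in the direction $F^0-F$. For a large constant $\Lambda$, the loss along $t\mapsto\big(w+t\delta,\;F+\Lambda t(F^0-F)\big)$ then has a negative derivative at $t=0$. We follow this line up to a small $t_1>0$.

In both cases we can take $t_1\le t_0$, so the end point is regular.

\paragraph{Statement 3.}
Take two points $(\vartheta,\omega_1,\omega_2)$ and $(\vartheta',\omega_1',\omega_2')$ of $L_\alpha$. As $L_\alpha$ is open, we may assume that $\omega_1$ and $\omega_2'$ are regular. Join the points by five segments:
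\begin{align*}
(\vartheta,\omega_1,\omega_2)&\to(\vartheta,\omega_1(T),\omega_2)\to(\vartheta',\omega_1(T),\omega_2')\to(\vartheta',\omega_1(T),\omega_2'(T'))\\
&\to(\vartheta',\omega_1',\omega_2'(T'))\to(\vartheta',\omega_1',\omega_2').
\end{align*}
On the second segment, the contributions of $G^0$ and of the second branch are bounded independently of $T$. This segment therefore lies in $L_\alpha$ for large $T$. Fix such a $T$. For the same reason, the fourth segment lies in $L_\alpha$ for large $T'$. By Lemma~\ref{lem:ray}, the loss decreases along the first and third segments, and along the fifth when it is traversed backwards. Hence the whole path lies in $L_\alpha$. \qed

\section{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}
\paragraph{Statement 1.}
We start from inputs on which each coordinate has the same distribution in all classes. We then perturb the first class so as to create a non-degenerate local minimum on $S$.

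\emph{Step 1: choice of levels.}
The six functions
\[
\sigma'(t),\quad\sigma''(t),\quad t\sigma''(t),\quad\sigma'''(t),\quad t\sigma'''(t),\quad t^2\sigma'''(t)
\]
are linearly independent. Indeed, $\sigma'$ extends to a meromorphic function on $\mathbb C$ with infinitely many poles, and differentiation raises the order of each pole. In a relation $\pi_0\sigma'+\pi_1\sigma''+\pi_2\sigma'''=0$ with polynomial coefficients, $\pi_2$ must therefore vanish at every pole, so $\pi_2=0$. The same argument gives $\pi_1=0$, and then $\pi_0=0$.

Since $n\ge6$, we can choose distinct $t_1,\dots,t_n$ at which the $6\times n$ matrix of values of these functions has rank $6$. For $\eta\in\RR^n$ define
\[
q_\eta(w,b)=w\sum_{r=1}^n\eta_r\,\sigma'(wt_r+b).
\]
This matrix maps $\eta$ to the value and the first and second partial derivatives of $q_\eta/w$ at $(1,0)$. Hence the value, gradient and Hessian of $q_\eta$ at $(1,0)$ can be prescribed arbitrarily by the choice of $\eta$.

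\emph{Step 2: choice of inputs.}
Consider the vectors $\xi\in\RR^N$ whose restriction to each class is a permutation of $(t_1,\dots,t_n)$, and apply $\sigma$ to them entrywise. As $\sigma$ is injective, exchanging two entries shows that the span of the vectors $\sigma(\xi)$ contains $e_i-e_{i'}$ whenever $y_i=y_{i'}$. These differences span a space of dimension $N-m$, which does not contain the positive vector $\sigma(\xi)$. Since $M\le N-m+1$, we can choose $\xi^1,\dots,\xi^M$ such that $\sigma(\xi^1),\dots,\sigma(\xi^M)$ are linearly independent.

Let the $j$-th coordinates of the inputs be given by $\xi^j$, except that the entry $t_r$ in class $1$ is replaced by $t_r+\varepsilon\eta^j_r$. The vectors $\eta^j\in\RR^n$ are chosen below. We write $\Psi_\varepsilon(U)$ for the feature matrix and $q_j=q_{\eta^j}$.

\emph{Step 3: rescaling.}
Let $Y$ be the one-hot label matrix. For $G\one=0$, Taylor expansion gives
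\[
N\big(\varphi(G)-\log m\big)=-\inner{Y,G}+\frac1{2m}\|G\|_F^2+O(\|G\|_F^3).
\]
Put $V=\varepsilon W$ with $W\one=0$. For every $U$, column $j$ of $\Psi_0(U)$ has the same sum over each class. The perturbation changes the sum over class $1$ by $\varepsilon q_j(w_j,b_j)+O(\varepsilon^2)$ and leaves the other sums unchanged. As the rows of $W$ sum to zero,
\[
\inner{Y,\Psi_\varepsilon(U)W}=\varepsilon\sum_jq_j(w_j,b_j)W_{j1}+O(\varepsilon^2).
\]
Thus the analytic function $N\big(\varphi(\varepsilon\Psi_\varepsilon(U)W)-\log m\big)$ equals $\varepsilon^2J_\varepsilon(U,W)$, where $J$ is analytic in $(\varepsilon,U,W)$ and
\[
J_0(U,W)=\Gamma(U,W)-\sum_jq_j(w_j,b_j)W_{j1},\qquad\Gamma(U,W)=\frac1{2m}\|\Psi_0(U)W\|_F^2 .
\]

\emph{Step 4: a non-degenerate minimum of $J_0$.}
First let the $w_j$ be independent. Let $U^*$ have all $(w_j,b_j)=(1,0)$, and put $\Psi^*=\Psi_0(U^*)$. By Step 2, the columns of $\Psi^*$ are independent. Let $a=e_1-\frac1m\one\in\RR^m$ and $W^*=\one_Ma^T$, so that $W^*\one=0$ and $W^*_{j1}=1-\frac1m$. By Step 1 we can choose $\eta^j$ such that at $(1,0)$
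\[
q_j=\frac1m\big(\Psi^{*T}\Psi^*\one_M\big)_j,\qquad
\nabla q_j=\frac m{m-1}\nabla_{(w_j,b_j)}\Gamma(U^*,W^*),\qquad
\nabla^2q_j=-T I_2 .
\]
On the subspace $W\one=0$ we have $W_{j1}=(Wa)_j$. The gradient of $J_0$ in $W$ at $(U^*,W^*)$ is therefore $\big(\frac1m\Psi^{*T}\Psi^*\one_M-(q_j)_j\big)a^T$, which vanishes by the first condition. The gradient in $U$ vanishes by the second. The Hessian has the block form
\[
\begin{pmatrix}H_{11}+(1-\frac1m)TI&H_{12}\\H_{12}^T&H_{22}\end{pmatrix},
\]
where $H_{11},H_{12},H_{22}$ do not depend on $T$. The block $H_{22}$ is the quadratic form $W\mapsto\frac1m\|\Psi^*W\|_F^2$, which is positive definite. By the Schur complement criterion, the whole Hessian is positive definite for large $T$. We fix such a $T$.

If the weights are shared, we restrict $J_0$ to the subspace $w_1=\dots=w_M$. This subspace contains $(U^*,W^*)$, which remains a critical point with positive definite Hessian.

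\emph{Step 5: conclusion.}
By the implicit function theorem, for small $\varepsilon>0$ the function $J_\varepsilon$ has a critical point near $(U^*,W^*)$ with positive definite Hessian. It corresponds to a non-degenerate local minimum of $\Phi$ on $S$ with value $\log m+O(\varepsilon^2)$. Fix $\varepsilon$ so small that this value exceeds $(1-\frac1N)\log m$. By the implicit function theorem again, the minimum and this inequality persist for all inputs in an open neighborhood. Remove from the neighborhood those inputs for which two samples agree in some coordinate. A non-empty open set remains, and on it all skip units are admissible. As in the proof of statement 3 of Theorem~\ref{th:main}, the local minimum gives a local valley $E$ with $\inf_E\Phi>(1-\frac1N)\log m$.

Finally, let $i$ be the sample with the largest first coordinate. Put $b_1=-w_1x_{i1}$ and let $w_1\to\infty$. The first column of $\Psi$ tends to $\sigma(0)e_i$. Let the first row of $V$ be $se_{y_i}^T$ and let the other rows be zero. Letting $s\to\infty$ afterwards, the loss of sample $i$ tends to $0$, while every other sample has loss $\log m$. Hence $\inf\Phi\le(1-\frac1N)\log m$.

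\paragraph{Statement 2.}
Let $x_i=i\one\in\RR^d$, and label the first $K_*$ samples $1,2,1,2,\dots$ in turn. This is possible because $K_*=2n_2$ if $n_1=n_2$, and $K_*=2n_2+1$ otherwise. We have $G_{i1}-G_{i2}=h(i\inner{w,\one})$, where $h$ is a combination of at most $K$ distinct translates of $\sigma$. If all margins were positive, then $\inner{w,\one}\ne0$, and $h$ would be a non-zero function with at least $K_*-1\ge K$ zeros. This contradicts Lemma~\ref{lem:cheb}. So some margin is at most $0$, and $\Phi\ge(\log2)/N$.

\paragraph{Statement 3.}
Take two samples $i,i'$ with different labels. If $\inner{w,x_i-x_{i'}}=0$, they receive the same softmax vector, and their losses add up to at least $2\log2$. For $\alpha=(2\log2)/N$, the set $L_\alpha$ therefore avoids this hyperplane. There are regular parameters on both sides of the hyperplane, so by Lemmas~\ref{lem:fan} and~\ref{lem:ray} the set $L_\alpha$ meets both sides. Hence it is disconnected. \qed

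\end{document}
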